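# Tight Bounds for K-Hitting Mass Estimation from Few Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M_k$ be the probability of the words that occur exactly $k$ times in an i.i.d. sample of size $m$, and let the count $n_j$ be the number of words that occur exactly $j\ge1$ times. Drukh and Mansour (2005) estimate any $M_k$ within approximately $m^{-2/5}$ by reading a single count. Estimators that read all the counts are known to do better. We determine the whole trade-off between accuracy and the number of counts read.

For $1\le s\le\ln m$, the best root mean squared error of an estimator that reads $s$ counts, in the worst case over $k$ and over distributions on an unbounded vocabulary, is
$$\Theta\left(s^{1/4}\,m^{-\frac{s+1}{2s+3}}\right),$$
with absolute constants. The lower bound allows the estimator to be adaptive, randomized and nonlinear. Thus $\frac25$ is the optimal exponent for one count, and it begins the sequence $\frac25,\frac37,\frac49,\dots$. To reach the unrestricted optimal rate, $\Theta(\ln m)$ counts are necessary and sufficient. For fixed $s$ we also find the optimal error at each $1\le k\le m/2$.

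When the absolute errors are summed over $k$, three counts for each $k$ already give an expected total of $O(m^{-1/4})$.

**Keywords:** Good-Turing estimators, frequencies of frequencies, minimax lower bounds, query complexity

## 1. Introduction and Overview

Count-based language models correct the observed word frequencies using the numbers $n_1,n_2,\dots$ of words seen once, twice, and so on. Many classical corrections use very few of these numbers for any given frequency (Katz, 1987; Chen and Goodman, 1998). Others first smooth the whole sequence (Good, 1953; Gale and Sampson, 1995). We ask how much accuracy each additional number can provide.

As an example, suppose that 400 words occur exactly 100 times in a corpus, and that we want their total probability. The empirical answer $100\,n_{100}/m$ is biased, since these words were selected by their frequency. The Good-Turing answer $101\,n_{101}/m$ removes almost all of the bias. However, $n_{101}$ fluctuates by about 20, which is five percent of its value, and it does so almost independently of the 400 words in question. We could instead read $n_{105}$, and move the empirical answer one fifth of the way towards $105\,n_{105}/m$. This divides the noise of the correction by about five, but some bias returns. A third number cancels most of that bias, a fourth cancels most of what is left, and so on.

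We show that, in the worst case over frequencies and distributions, this simple scheme uses a given budget of numbers optimally, up to a constant factor.

### 1.1 Good-Turing Estimators

McAllester and Schapire (2000) bounded the error of the Good-Turing estimator of $M_k$ by approximately $k/\sqrt m$. Drukh and Mansour (2005) reduced the leading term to $k^{1/4}/\sqrt m$. By switching to the empirical estimator at $k=m^{2/5}$, they obtained an error of approximately $m^{-2/5}$ for every $k$. Their lower bound concerns estimators based on an independent sample, so it does not cover the estimators they analyze. Painsky (2022) gave mean squared error bounds for both estimators, free of logarithmic factors.

Acharya et al. (2013) showed that linear combinations of many counts are more accurate, for the problem of estimating the entire vector $(M_k)$. Yi and You (2026) found the minimax risk for each single $M_k$ when the whole sample is available. Their result gives an error of order $(\ln m)^{1/4}/\sqrt m$ at the worst $k$.

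Lower bounds for specific rules that switch between the Good-Turing and empirical estimators appear in Acharya et al. (2013) and Han et al. (2025), for losses summed over all frequencies. We know of no earlier lower bound that applies to arbitrary functions of a limited number of counts and exceeds the unrestricted one.

### 1.2 Estimation from Few Counts

The behavior of estimators that read $s$ counts is governed by the threshold
$$k_s=s\,m^{\frac{2}{2s+3}}.$$
Our main result, Theorem 13, is that no such estimator improves on the order $k^{1/4}/\sqrt m$ of the Good-Turing error, as long as $k$ is at most a constant fraction of $k_s$. (It assumes that $k$ is at least $s$ and at least an absolute constant.) For $k_s\le k\le m/2$, polynomial interpolation gains a factor of order at least $\sqrt{k/k_s}$ (Theorem 12). For $s\le\ln m$, the optimal error at the worst $k$ is of order
$$\varepsilon_s=\frac{k_s^{1/4}}{\sqrt m}=s^{1/4}\,m^{-\frac{s+1}{2s+3}}$$
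(Theorem 18). The rate of Drukh and Mansour and the rate of Yi and You are the two ends of this formula.

| Counts read | $1$ | $2$ | $3$ | $\ln m$ or more |
|---|---|---|---|---|
| Hardest frequency | $m^{2/5}$ | $m^{2/7}$ | $m^{2/9}$ | $\ln m$ |
| Optimal error | $m^{-2/5}$ | $m^{-3/7}$ | $m^{-4/9}$ | $(\ln m)^{1/4}m^{-1/2}$ |

The positions of the counts also matter. Reading every count within a fixed distance of $k$ leaves the exponent at $\frac25$ (Theorem 20).

Several of our tools have a history. Choosing the step of a high-order difference to balance bias against noise is classical (Fabian, 1967). Perturbations that vanish at the queried points are standard in information-based complexity (Traub et al., 1988). Perturbations of a gamma prior were used for Poisson empirical Bayes lower bounds by Polyanskiy and Wu (2021). The work here lies in hiding a polynomial of growing degree inside a sample of fixed size, when the queries are adaptive and the target itself depends on the sample.

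### 1.3 Model and Semantics

The vocabulary $V$ is countably infinite, and $P=\{p_w\}$ is any distribution on it, possibly of finite support. The sample $S$ consists of $m$ independent draws from $P$, and $c_w$ is the number of occurrences of $w$. We write
$$n_j=|\{w:c_w=j\}|\quad(j\ge1),\qquad M_k=\sum_{w:\,c_w=k}p_w,\qquad \hat M_j=\frac{jn_j}{m},\qquad \hat M_0=0.$$
The empirical estimator of $M_k$ is $\hat M_k$, and the Good-Turing estimator is $G_k=\hat M_{k+1}$.

An *$s$-count estimator* is given $m$ and $k$. It chooses an index $j\ge1$ and receives $n_j$, at most $s$ times, and then outputs a real number. Each choice, and the output, may depend in any way on earlier answers and on private randomness. The estimator has no other information about $S$ or $P$. In particular, it is not told the number of distinct words. The combined estimator of Drukh and Mansour is a 1-count estimator.

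Let $\|X\|=(E[X^2])^{1/2}$, and define
$$\mathrm{Err}_s(m,k)=\inf_T\sup_P\|T-M_k\|,\qquad \mathrm{Err}_s(m)=\max_{0\le k\le m}\mathrm{Err}_s(m,k),$$
where $T$ ranges over $s$-count estimators. For $k\ge1$ we put
$$\nu=\frac{m}{k^{3/2}},\qquad \nu_+=\max\{\nu,1\}.$$
Throughout, $m$ exceeds a suitable absolute constant. All constants are absolute, unless a parameter appears as a subscript of $O$, $\Omega$ or $\Theta$.

### 1.4 Paper Organization

Section 2 collects the inequalities we need. Section 3 constructs the estimators, and Section 4 proves the matching lower bounds. Section 5 treats the error summed over all frequencies. The technical proofs are in Appendix A.

## 2. Basic Inequalities

The lemmas in this section are known or routine. The first three are proved in the appendix. Let $\beta_{n,p}(j)$ and $\pi_\lambda(j)$ denote the binomial and Poisson probability functions.

**Lemma 1** *Let $0\le j\le 3n/4$ and $\lambda=np$. Then*
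$$\beta_{n,p}(j)=O\left((j+1)^{-1/2}e^{-(\sqrt\lambda-\sqrt j)^2}\right),$$
*and for $a\in\{0,1,2\}$,*
$$(1+|\lambda-j|)^a\,\beta_{n,p}(j)=O\left((j+1)^{(a-1)/2}\right).$$
*Both bounds also hold for $\pi_\lambda(j)$, for all $\lambda>0$ and $j\ge0$.*

The next lemma controls the dependence between different words.

**Lemma 2** *Let $\{g_w\}$ be real functions such that $\sum_w|g_w(c_w)|$ is bounded. Then*
$$\mathrm{Var}\Big[\sum_w g_w(c_w)\Big]\le2\sum_w\mathrm{Var}[g_w(c_w)].$$

We write $\Delta g(y)=g(y+1)-g(y)$. The following is the discrete form of the interpolation remainder (see de Boor, 2005).

**Lemma 3** *Let $y_0,\dots,y_s$ be distinct integers in $[u,v]$, and let $L$ be the polynomial of degree less than $s$ that agrees with $g$ at $y_1,\dots,y_s$. Then*
$$g(y_0)-L(y_0)=\frac{\prod_{i=1}^s(y_0-y_i)}{s!}\sum_{u\le y\le v-s}\alpha_y\,\Delta^sg(y),$$
*where the weights $\alpha_y$ are nonnegative, sum to one, and do not depend on $g$.*

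Finally, we quote the lower bound for unrestricted estimators. It is used only in Theorems 18 and 19, in the ranges where the restriction to $s$ counts costs at most a constant factor.

**Lemma 4** *(Yi and You, 2026, Theorem 2.1(i)) For $1\le k\le m/2$ and every estimator $T$ based on $S$,*
$$\sup_P\|T-M_k\|^2=\Omega\left(\frac1{m\sqrt k}+\min\left\{\frac{\sqrt k}{m},\frac{(1+\ln\nu_+)^{3/2}}{mk}\right\}\right).$$

## 3. K-Hitting Mass Estimation

All our estimators add a linear correction to $\hat M_k$. Lemma 5 bounds the variance of any such estimator. Lemma 6 recalls the Good-Turing bound, Theorem 10 analyzes interpolation, and Theorem 12 combines the two.

We use the mean of the empirical masses,
$$\Phi(j)=E[\hat M_j]=\sum_wp_w\,\beta_{m-1,p_w}(j-1).\tag{1}$$
By Lemma 1, $\Phi(j)=O(j^{-1/2})$ for $1\le j\le3m/4$.

**Lemma 5** *Let $0\le k\le m/2$ and $T=\hat M_k+\sum_{j\le 3m/4}\omega_j\hat M_j$. Then*
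$$\mathrm{Var}[T-M_k]\le4\sum_w\Big(p_w-\frac km\Big)^2\beta_{m,p_w}(k)+4\sum_j\omega_j^2\,\frac jm\,\Phi(j).\tag{2}$$
*The first term is $O\big(\frac1{m\sqrt{k+1}}\big)$, and the second is $O\big(\frac1m\sum_j\omega_j^2\sqrt j\big)$.*

**Proof** Apply Lemma 2 to $g_w(c)=(\frac km-p_w)\mathbf 1\{c=k\}+\omega_c\frac cm$, and bound each variance by the second moment. This gives (2). For $k\ge1$, the first sum equals
$$\frac1{mk}\sum_wp_w(mp_w-k)^2\beta_{m-1,p_w}(k-1),$$
which is $O(\sqrt k/(mk))$ by Lemma 1. For $k=0$ it is $\sum_wp_w^2(1-p_w)^m\le1/m$. The bound on the second sum follows from $\Phi(j)=O(j^{-1/2})$. ■

### 3.1 Good-Turing Estimator

The following error bound is known (Painsky, 2022). We include the proof because we also need the bias estimate.

**Lemma 6** *For $0\le k\le m/2$, we have $|\Phi(k+1)-E[M_k]|=O(1/m)$ and $\|G_k-M_k\|=O\big((k+1)^{1/4}/\sqrt m\big)$.*

**Proof** Since $\beta_{m,p}(k)=\beta_{m-1,p}(k)\frac{m(1-p)}{m-k}$, Lemma 1 gives
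$$\Phi(k+1)-E[M_k]=\sum_wp_w\,\beta_{m-1,p_w}(k)\,\frac{mp_w-k}{m-k}=O\Big(\frac1m\Big).$$
For the variance, use Lemma 5 with $\omega_k=-1$ and $\omega_{k+1}=1$. ■

### 3.2 Interpolated Estimator

Instead of reading $\hat M_{k+1}$, we interpolate it from a coarse grid that passes through $k$.

**Definition 7** *Let $s\ge1$ and $h\ge2$ be integers with $sh\le k\le m/2$. Put $a=\lfloor\frac{s-1}2\rfloor$ and $a'=\lceil\frac{s-1}2\rceil$. The interpolated estimator is*
$$I_k^{s,h}=\sum_{i=-a}^{a'}\ell_i\,\hat M_{k+ih},\qquad \ell_i=\prod_{\substack{-a\le l\le a'\\ l\ne i}}\frac{1/h-l}{i-l}.$$

This estimator reads $s$ counts, all with indices in $[k/2,3k/2]$. For $s=1$ it is the empirical estimator. For $s=2$ it is the estimator from the introduction, $(1-\frac1h)\hat M_k+\frac1h\hat M_{k+h}$.

The next lemma shows that the noise of the correction does not grow with $s$.

**Lemma 8** *We have $(\ell_0-1)^2+\sum_{i\ne0}\ell_i^2\le18/h^2$ and $\prod_{i=-a}^{a'}|1-ih|\le s!\,h^{s-1}$.*

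The bias is small because $\Phi$ is smooth on the scale $\sqrt k$, whatever the distribution.

**Lemma 9** *There is a constant $C_1\ge1$ such that, for $s\ge1$, $2\le k\le m/2$ and $k/2\le j\le3k/2-s$,*
$$|\Delta^s\Phi(j)|\le\frac1{\sqrt k}\Big(\frac{C_1s}{k}\Big)^{s/2}.$$

**Theorem 10** *Under the conditions of Definition 7, for every $P$,*
$$\|I_k^{s,h}-M_k\|\le O\left(\frac{k^{1/4}}{h\sqrt m}+\frac1{k^{1/4}\sqrt m}\right)+\frac{h^{s-1}}{\sqrt k}\Big(\frac{C_1s}k\Big)^{s/2}.$$

**Proof** By Lemmas 5 and 8, the first term bounds the standard deviation of $I_k^{s,h}-M_k$.

Apply Lemma 3 to $g(y)=\Phi(k+y)$, with $y_0=1$ and nodes $ih$. By Lemmas 8 and 9, the second term bounds $|E[I_k^{s,h}]-\Phi(k+1)|$. The remaining bias is $O(1/m)$ by Lemma 6, and the first term absorbs it. ■

### 3.3 Combined Estimator

**Definition 11** *For $k\ge1$, let $h^*=\sqrt{k/(C_1s)}\;\nu_+^{-1/(2s)}$. The combined $s$-count estimator is*
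$$\tilde M_k^s=\begin{cases}G_k&k=0,\ \text{ or }\ 1\le k\le m/2\text{ and }h^*<2,\\ I_k^{s,\lfloor h^*\rfloor}&1\le k\le m/2\text{ and }h^*\ge2,\\ \hat M_k&k>m/2.\end{cases}$$

If $h^*\ge2$, then $s\le k$ and $sh^*\le\sqrt{sk}\le k$, so Definition 7 applies.

**Theorem 12** *For every $P$, $s\ge1$ and $1\le k\le m/2$,*
$$\|\tilde M_k^s-M_k\|=O\left(\frac{k^{1/4}}{\sqrt m}\min\left\{1,\sqrt{\frac sk}\;\nu_+^{1/(2s)}\right\}\right).\tag{3}$$
*Moreover, $\|\tilde M_k^s-M_k\|=O(\varepsilon_s)$ for every $0\le k\le m$.*

**Proof** If $h^*<2$, the minimum in (3) is $\Omega(1)$, and Lemma 6 applies. Otherwise let $h=\lfloor h^*\rfloor$. The last term in Theorem 10 is at most
$$\frac{1}{h\sqrt{k\nu_+}}\le\frac{k^{1/4}}{h\sqrt m}.$$
Since $h^*/2\le h\le\sqrt k$, Equation (3) follows.

For $k\le\min\{k_s,m/2\}$, the error is $O(k_s^{1/4}/\sqrt m)=O(\varepsilon_s)$ by (3), or by Lemma 6 if $k=0$.

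For $k_s\le k\le m/2$, we have $\nu_+\le m^{2s/(2s+3)}=(k_s/s)^s$. Hence the minimum in (3) is at most $\sqrt{k_s/k}$, and the error is again $O(\varepsilon_s)$.

For $k>m/2$, at most one word occurs $k$ times. Therefore
$$\|\hat M_k-M_k\|^2\le\sum_wE\Big[\Big(\frac{c_w}m-p_w\Big)^2\Big]\le\frac1m\le\varepsilon_s^2.\qquad■$$

## 4. Lower Bounds

The main theorem of this section says that $s$ counts cannot improve the order of the Good-Turing error below the threshold $k_s$.

**Theorem 13** *There are constants $c_0,c,k_0>0$ such that the following holds whenever $\max\{s,k_0\}\le k\le c_0k_s$. For every $s$-count estimator $T$, there is a finitely supported $P$ under which*
$$\Pr\left(|T-M_k|\ge c\,\frac{k^{1/4}}{\sqrt m}\right)\ge\frac14.$$

The proof has three steps. Lemma 14 builds a model in which the counts are independent, and their means contain an unknown polynomial. Lemma 16 transfers lower bounds from this model to samples of size exactly $m$. Lemma 17 changes the polynomial *after* the estimator has made its queries, so that the answers remain likely while the target moves.

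### 4.1 A Poisson Model

Let $\gamma(\lambda)=\pi_\lambda(k)$, which is a probability density in $\lambda$, and let
$$F(j)=\int_0^\infty\gamma(\lambda)\pi_\lambda(j)\,d\lambda=\binom{k+j}{j}2^{-k-j-1}.$$
We have $F(j)\le\max_\lambda\gamma(\lambda)\le k^{-1/2}$ for every $j$. Both $F(k)$ and $F(k+1)$ are $\Theta(k^{-1/2})$.

**Lemma 14** *There is a constant $C_0\ge1$ with the following property. For $1\le d\le k$ and $b=C_0\sqrt{dk}$, there are real functions $\varphi_1,\dots,\varphi_d$ on $(0,\infty)$ such that*
$$\int\varphi_i(\lambda)\pi_\lambda(j)\,d\lambda=F(j)\Big(\frac{j-k}b\Big)^i\quad\text{for all }j\ge0,\qquad \sum_{i=1}^d\int\Big(1+\frac\lambda k\Big)|\varphi_i(\lambda)|\,d\lambda\le1.$$

**Definition 15** *Let $\kappa=1/800$. For $\theta\in[-1,1]^d$, put*
$$\mu_\theta=\frac{\kappa m}k\Big(\gamma+\sum_{i=1}^d\big(|\varphi_i|+\theta_i\varphi_i\big)\Big),\qquad f_\theta(j)=\int\mu_\theta(\lambda)\pi_\lambda(j)\,d\lambda.$$
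*In the Poisson model, $\theta$ is uniform on $[-1,1]^d$. Given $\theta$, the counts $n_j$ are independent Poisson variables with means $f_\theta(j)$. The target is*
$$\Psi=\frac{n_kr_\theta}m,\qquad\text{where}\quad r_\theta=\frac{(k+1)f_\theta(k+1)}{f_\theta(k)}.$$

We regard an estimator as defined on all sequences of nonnegative integer answers, so it can be run in this model. Let $H(j)=\frac{\kappa m}kF(j)$. By Lemma 14, $\mu_\theta\ge\frac{\kappa m}k\gamma$, and
$$\int\mu_\theta\le\frac{3\kappa m}k,\qquad\int\lambda\mu_\theta\le4\kappa m=\frac m{200},\tag{4}$$
$$f_\theta(j)=f_0(j)+H(j)\sum_{i=1}^d\theta_i\Big(\frac{j-k}b\Big)^i,\qquad H(j)\le\min\{f_\theta(j),\nu\}.\tag{5}$$
In particular, $f_\theta(k)=f_0(k)$ does not depend on $\theta$. Equations (4) and (5), with Lemma 1, also give
$$H(k),\ H(k+1),\ f_\theta(k),\ f_\theta(k+1)=\Theta(\nu),\qquad r_\theta=\Theta(k).\tag{6}$$

**Lemma 16** *There are a constant $C_2$ and, for each $m,k,d$, a random finitely supported distribution $P$ with the following property. Let $T$ be a deterministic estimator that reads at most $\sqrt m$ counts. If $\Pr(|T-\Psi|>\varepsilon)\ge0.32$ in the Poisson model, then for a sample of size $m$ from $P$,*
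$$\Pr\left(|T-M_k|>\varepsilon-\frac{C_2}{k\sqrt\nu}\right)\ge\frac14.$$

**Proof** Draw $\theta$, and then a Poisson point process $\{\lambda_w\}$ with intensity $\mu_\theta$. We call its finitely many points the *light* words. Draw independent $c_w\sim\mathrm{Poisson}(\lambda_w)$. By the marking theorem, the numbers $n_j$ of light words with $c_w=j$ follow the Poisson model. Let $J$ be the set of indices that $T$ reads when it is run on these numbers.

Put $\Lambda=\sum_w\lambda_w$ and $m'=\sum_wc_w$. If $m'\le m$, let $c_*=m-m'$, and draw $\lambda_*$ from the density $\lambda\mapsto\pi_\lambda(c_*)$. Given the light weights, the joint density of $(c_w)$ and $\lambda_*$ on the event $m'\le m$ is
$$\pi_{\lambda_*}(m-m')\prod_w\pi_{\lambda_w}(c_w).$$
Hence, given all the weights and the event $m'\le m$, the vector $(c_*,(c_w))$ is multinomial with $m$ trials. Its probabilities are $\lambda_*/Z$ and $\lambda_w/Z$, where $Z=\lambda_*+\Lambda$.

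Now draw $U$ uniformly from $(0,1)$. Split the word $*$ into two *heavy* words, of weights $U\lambda_*$ and $(1-U)\lambda_*$, and divide its occurrences between them binomially. The normalized weights, conditioned on $m'\le m$, define $P$. The word frequencies are then exactly those of a sample of size $m$ from $P$.

Let $Y$ be the sum of $\lambda_w$ over the light words with $c_w=k$. Given $\theta$, these words form a Poisson process with intensity $\mu_\theta(\lambda)\pi_\lambda(k)$. The mean of this intensity, once normalized, is $r_\theta$. By Lemma 1, (4) and (6),
$$E[Y\mid\theta]=O\Big(\frac m{\sqrt k}\Big),\qquad E[(Y-n_kr_\theta)^2\mid\theta]\le\int(\lambda-k)^2\pi_\lambda(k)\mu_\theta(\lambda)\,d\lambda=O\Big(\frac m{\sqrt k}\Big).$$
Also, $E[m']=E[(\Lambda-m')^2]\le m/200$, and $E[(\lambda_*-c_*)^2\mid c_*]=c_*+2$. For a large constant $C$, each of the following six events has probability at most $0.01$ before conditioning:

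1. $m'>m/2$.
2. $|\Lambda-m'|>C\sqrt m$.
3. $m'\le m$ and $|\lambda_*-c_*|>C\sqrt m$.
4. $Y>Cm/\sqrt k$.
5. $|Y-n_kr_\theta|>C\sqrt m\,k^{-1/4}$.
6. $m'\le m/2$, and the frequency of a heavy word lies in $J\cup\{k\}$.

The first five bounds follow from Markov's inequality. For the sixth, given the light words and their frequencies, each heavy frequency is uniform on $\{0,\dots,c_*\}$. The probability is therefore at most $4(\sqrt m+1)/m$.

Outside these events, $T$ receives the same answers from the sample as from the Poisson model. Moreover, $M_k=Y/Z$ and $|Z-m|\le2C\sqrt m$. Consequently
$$|M_k-\Psi|\le\frac Ym\cdot\frac{|Z-m|}Z+\frac{|Y-n_kr_\theta|}m=O\Big(\frac1{k^{1/4}\sqrt m}\Big)=O\Big(\frac1{k\sqrt\nu}\Big).$$
With probability at least $0.26$, none of the six events occurs and $|T-\Psi|>\varepsilon$. This event is contained in $\{m'\le m\}$, so conditioning on $m'\le m$ can only raise its probability. ■

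### 4.2 Hiding a Polynomial

For a polynomial $Q(y)=\sum_iq_iy^i$, let $|Q|_b=\sum_i|q_i|b^i$. This norm is submultiplicative. The next lemma reduces the lower bound to finding, for each possible set of queries, a polynomial that is small on that set.

**Lemma 17** *There are constants $c_1,K>0$ with the following property. Let $1\le d\le k$, $b=C_0\sqrt{dk}$ and $\nu\ge K$, and let $T$ read at most $\sqrt m$ counts. Fix a set $W$ of integers and numbers $t,A,B\ge1$.*

*Suppose that every set $J\ni k$ of indices that $T$ may read satisfies $|J\cap W|\le t$, and admits a polynomial $Q_J$ of degree at most $d$ with*
$$Q_J(0)=0,\qquad Q_J(1)=1,\qquad|Q_J|_b\le B,$$
$$Q_J(j-k)=0\ \text{ for }j\in J\setminus W,\qquad|Q_J(j-k)|\le A\ \text{ for }j\in J\cap W.$$
*Let $\sigma=\min\big\{\frac1{tA\sqrt\nu},\frac1{dB}\big\}$. If $\sigma\sqrt{k\nu}\ge K$, then for some finitely supported $P$,*
$$\Pr\left(|T-M_k|\ge\frac{c_1\sigma}{\sqrt k}\right)\ge\frac14.$$

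**Proof** First let $T$ be deterministic, and work in the Poisson model. Let $\varepsilon=2c_1\sigma/\sqrt k$, where $c_1$ is a small constant. We say that $T$ *succeeds* if $|T-\Psi|\le\varepsilon$, and that it *fails* otherwise.

A transcript $\tau$ lists the queries and their answers. It determines $J$ and the output. Although the queries are adaptive, a given transcript occurs exactly when the counts $n_j$, $j\in J$, take the listed values. So the joint density of $(\theta,\tau)$ is
$$\rho(\theta,\tau)=2^{-d}\prod_{j\in J}\pi_{f_\theta(j)}(n_j).\tag{7}$$

*Transcripts with $k\notin J$.* Given $(\theta,\tau)$, the count $n_k$ is still Poisson with mean $\Theta(\nu)$. Each of its values has probability $O(\nu^{-1/2})$. By (6) and $\sigma\le\nu^{-1/2}$, the number of values that lead to success is at most
$$1+\frac{2\varepsilon m}{r_\theta}=1+O(c_1\sigma\nu)=1+O(c_1\sqrt\nu).$$
For small $c_1$ and large $K$, the probability that $k\notin J$ and $T$ succeeds is therefore at most $0.01$.

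*Transcripts with $k\in J$.* Put $\eta=\sigma/100$, and
$$\chi^2=\sum_{j\in J\cap W}\frac{(n_j-f_\theta(j))^2}{f_\theta(j)}.$$
Call $(\theta,\tau)$ *typical* if
$$\max_i|\theta_i|\le1-\eta B,\qquad\chi^2\le100t,\qquad n_k\ge f_0(k)/2.$$
For each of these conditions, the probability that $k\in J$ and the condition is violated is at most $0.01$. For the first, this is because $d\eta B\le0.01$. For the third, use Chebyshev's inequality. For the second, the decision to read $n_j$ is made before $n_j$ is seen. Given $\theta$, the event $j\in J$ is thus independent of $n_j$, and each query to $W$ contributes 1 in expectation. The first $t$ such queries contribute at most $t$ in expectation, and when $k\in J$ there are no others. Markov's inequality now applies.

Write $Q_J(y)=\sum_{i=1}^dq_iy^i$, and define the shift $u(\tau)$ by $u_i=\eta q_ib^i$. For a typical pair, $\theta'=\theta+u(\tau)$ lies in $[-1,1]^d$. By (5),
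$$f_{\theta'}(j)-f_\theta(j)=\eta H(j)Q_J(j-k).\tag{8}$$

We claim that the shift loses at most half of the density. By (8), only the factors of (7) with $j\in J\cap W$ change. For these $j$, write $f_{\theta'}(j)=(1+x_j)f_\theta(j)$. By (5),
$$|x_j|\le\eta A\le0.01,\qquad D:=\sum_jf_\theta(j)x_j^2\le t\eta^2A^2\nu\le\frac{10^{-4}}t.$$
Using $\ln(1+x)\ge x-x^2$ and the Cauchy-Schwarz inequality,
$$\ln\frac{\rho(\theta',\tau)}{\rho(\theta,\tau)}\ge\sum_j(n_j-f_\theta(j))(x_j-x_j^2)-D\ge-2\sqrt{\chi^2D}-D>-\ln2.$$

On the other hand, the shift moves the target. Since $Q_J(0)=0$ and $Q_J(1)=1$, Equations (8) and (6) give
$$\Psi(\theta',\tau)-\Psi(\theta,\tau)=\frac{n_k}{f_0(k)}\cdot\frac{(k+1)\eta H(k+1)}m=\Omega\Big(\frac\sigma{\sqrt k}\Big).$$
This exceeds $2\varepsilon$ when $c_1$ is small enough. The output depends only on $\tau$, so the shift turns a typical success into a failure.

For each $\tau$, the map $\theta\mapsto\theta+u(\tau)$ is a translation. Integrating over $\theta$ and summing over $\tau$, we find that typical successes have probability at most $2\Pr(\text{failure})$. Altogether,
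$$1-\Pr(\text{failure})\le0.01+0.03+2\Pr(\text{failure}),$$
so $\Pr(\text{failure})\ge0.32$.

Now apply Lemma 16. For large $K$, the assumption $\sigma\sqrt{k\nu}\ge K$ gives $C_2/(k\sqrt\nu)\le\varepsilon/2$. This proves the bound on average over a random $P$ whose law does not depend on $T$. Averaging over private randomness extends it to randomized estimators, and some realization of $P$ attains at least the average. ■

### 4.3 The Hierarchy of Rates

Our polynomials are products of the linear factors
$$R_j(y)=\frac{y+k-j}{1+k-j},\qquad j\ne k+1.$$
They satisfy
$$R_j(j-k)=0,\qquad R_j(1)=1,\qquad|R_j|_b\le1+\frac{2b}{|k+1-j|}.\tag{9}$$

**Theorem 13 Proof** We use Lemma 17 with $d=s$, $W=\{k+1\}$, $t=A=1$, and
$$Q_J=\prod_{j\in J\setminus\{k+1\}}R_j.$$
Since $k\in J$, we have $Q_J(0)=0$. Each positive integer occurs at most twice among the distances $|k+1-j|$, so the $i$-th smallest distance is at least $i/2$. Using (9) and $s\le b$,
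$$|Q_J|_b\le\prod_{i=1}^s\Big(1+\frac{4b}i\Big)\le\frac{(5b)^s}{s!}\le\Big(\frac{5eb}s\Big)^s=:B.$$
Therefore $(sB)^2\le(C_3k/s)^s$, where $C_3=(10eC_0)^2$. Let $c_0=1/(4C_3)$. For $k\le c_0k_s$,
$$\Big(\frac{C_3k}s\Big)^s\le4^{-s}m^{\frac{2s}{2s+3}}\le s^{-3/2}m^{\frac{2s}{2s+3}}=\frac m{k_s^{3/2}}\le\nu.$$
It follows that $\sigma=\nu^{-1/2}$.

It remains to check the size conditions. The last display gives $\nu\ge C_3^sk/s\ge k$, and we have $\sigma\sqrt{k\nu}=\sqrt k$. Both are at least $K$ when $k_0$ is large. Also, $\nu\ge k$ implies $s\le k\le m^{2/5}$. Lemma 17 now gives an error of $c_1/\sqrt{k\nu}=c_1k^{1/4}/\sqrt m$. ■

Choosing the largest admissible $k$ gives the optimal uniform rate.

**Theorem 18** *With absolute constants,*
$$\mathrm{Err}_s(m)=\begin{cases}\Theta\left(s^{1/4}\,m^{-\frac{s+1}{2s+3}}\right)&1\le s\le\ln m,\\[2pt] \Theta\left((\ln m)^{1/4}\,m^{-1/2}\right)&s>\ln m.\end{cases}$$

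**Proof** The upper bounds follow from Theorem 12. In the second case we use only $\lfloor\ln m\rfloor$ counts.

For the lower bounds, note that $k_s\ge s\exp\big(\frac{2\ln m}{5s}\big)\ge\frac25\ln m$. Let $c_2=2/(5\ln(1/c_0))$. If $s\le c_2\ln m$, then $k=\lfloor c_0k_s\rfloor$ is at least $\max\{s,k_0\}$. Theorem 13 gives $\mathrm{Err}_s(m)=\Omega(\varepsilon_s)$.

If $s>c_2\ln m$, the claimed rate is $\Theta((\ln m)^{1/4}/\sqrt m)$ in both cases. The lower bound then follows from Lemma 4 with $k=\lfloor\frac12\ln m\rfloor$. ■

For $s=1$, the lower bound holds with probability $\frac14$. It therefore applies to high-probability guarantees too, and shows that no 1-count estimator improves the exponent in Theorem 29 of Drukh and Mansour (2005).

Theorem 18 also gives the cost of the unrestricted rate. Since $k_s=O(\ln m)$ forces $s=\Omega(\ln m)$, a constant-factor approximation of that rate takes $\Theta(\ln m)$ counts. Similarly, an error of $(\ln m)^{O(1)}/\sqrt m$ requires $\Omega(\ln m/\ln\ln m)$ counts, and that many suffice.

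For fixed $s$, the combined estimator is optimal at each frequency separately.

**Theorem 19** *For every fixed $s\ge1$ and all $1\le k\le m/2$,*
$$\mathrm{Err}_s(m,k)=\Theta_s\left(\frac{\min\big\{\sqrt k,\ \nu_+^{1/(2s)}\big\}}{k^{1/4}\sqrt m}\right).$$

**Proof** The upper bound is (3). Let $g$ denote the minimum in the statement. If $g$ is bounded by a constant depending on $s$, the lower bound follows from the first term in Lemma 4. We may thus assume that $g$, and hence $k$, $\nu$ and $m$, are large in terms of $s$.

Let $h=\lceil\sqrt k/g\rceil$, so that $\sqrt k/g\le h\le2\sqrt k/g$. We use Lemma 17 with $d=t=s$, and
$$W=\{j:|j-k-1|\le h\},\qquad Q_J(y)=y\prod_{j\in J\setminus W}R_j(y).$$
Since $k\in J\cap W$, the degree is at most $s$. If $k+y\in W$, then $|y|\le2h$, and $|R_j(y)|\le2$ for $j\notin W$. So we may take $A=2^sh$. By (9), we may take
$$B=b\Big(1+\frac{2b}h\Big)^{s-1}=O_s(hg^s)=O_s(h\sqrt\nu).$$
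Thus $\sigma=\Omega_s(1/(h\sqrt\nu))$, and $\sigma\sqrt{k\nu}=\Omega_s(g)\ge K$. The resulting error is $\Omega_s(g/(k\sqrt\nu))$, and $k\sqrt\nu=k^{1/4}\sqrt m$. ■

The last theorem of this section explains why the grid in Definition 7 has to be coarse.

**Theorem 20** *Fix an integer $D\ge1$, let $m$ be large in terms of $D$, and let $k=\lceil m^{2/5}\rceil$. For every estimator that reads only the counts $n_j$ with $|j-k|\le D$, there is a distribution under which its error is $\Omega_D(m^{-2/5})$ with probability at least $\frac14$.*

**Proof** Use Lemma 17 with $d=1$, $Q_J(y)=y$, $W=\{j:|j-k|\le D\}$, $t=2D+1$, $A=D$ and $B=C_0\sqrt k$. Since $\nu=\Theta(k)$, we have $\sigma=\Omega_D(k^{-1/2})$. Hence $\sigma\sqrt{k\nu}$ tends to infinity with $m$, and the error is $\Omega_D(1/k)$. ■

## 5. Total Error over All Frequencies

Another measure of quality is $\sum_k|T_k-M_k|$, where $T_k$ estimates $M_k$. Acharya et al. (2013) showed that its optimal order is $m^{-1/4}$, up to logarithmic factors, and that switching between the Good-Turing and empirical estimators gives approximately $m^{-1/6}$. For this measure there is no infinite sequence of exponents: three counts per frequency already reach $\frac14$.

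**Theorem 21** *There are 3-count estimators $T_0,\dots,T_m$ such that, for every $P$,*
$$E\Big[\sum_{k=0}^m|T_k-M_k|\Big]=O(m^{-1/4}).$$

The proof needs a summed version of Lemma 9.

**Lemma 22** *For $1\le N\le\sqrt m$, we have $\sum_{N/2\le j\le3N}|\Delta^3\Phi(j)|=O(N^{-3/2})$.*

**Theorem 21 Proof** Let $T_0=G_0$, whose error is $O(m^{-1/2})$. For each power of two $N\le\sqrt m$, consider the block $N\le k<2N$, and put $h=\max\{1,\lfloor N^{5/6}m^{-1/6}\rfloor\}$. On this block, let $T_k=G_k$ if $h=1$, and $T_k=I_k^{3,h}$ otherwise. For all remaining $k$, let $T_k=\hat M_k$.

The remaining frequencies exceed $\sqrt m$, so they involve at most $\sqrt m$ words. By the Cauchy-Schwarz inequality, their total error is at most $m^{1/4}\big(\sum_w(p_w-c_w/m)^2\big)^{1/2}$. This has expectation at most $m^{-1/4}$.

Now sum (2) over a block. The first terms add up to at most $4\sum_wE[(p_w-c_w/m)^2]\le4/m$. By Lemma 8 and $\sum_j\Phi(j)=1$, the second terms add up to $O(N/(h^2m))$; this also holds for $h=1$. So the standard deviations in the block sum to
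$$O\Big(\sqrt{\frac Nm}+\frac N{h\sqrt m}\Big)=O\Big(\sqrt{\frac Nm}+N^{1/6}m^{-1/3}\Big).$$

The biases of Lemma 6 contribute $O(N/m)$. If $h\ge2$, there is also an interpolation bias. The weights $\alpha_y$ of Lemma 3 are the same throughout the block. By Lemmas 8 and 22, these biases therefore sum to $O(h^2N^{-3/2})=O(N^{1/6}m^{-1/3})$.

Summing over the powers of two $N\le\sqrt m$ gives $O(m^{-1/4})$. ■

## Appendix A. Technical Proofs

### A.1 Basic Inequalities

**Lemma 1 Proof** We have $\beta_{n,p}(j)=\beta_{n,j/n}(j)\exp(-n\,\mathrm{KL}(j/n\,\|\,p))$, where KL is the divergence between Bernoulli distributions. The first factor is $O((j+1)^{-1/2})$ by Stirling's formula. The divergence dominates the squared Hellinger distance, so $n\,\mathrm{KL}(j/n\,\|\,p)\ge(\sqrt j-\sqrt\lambda)^2$.

Similarly, for $j\ge1$ we have $\pi_\lambda(j)=\pi_j(j)\exp(j-\lambda+j\ln(\lambda/j))$. The inequality $\ln x\le2(\sqrt x-1)$ gives the same bound. The case $j=0$ is immediate.

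For the second claim, put $x=\sqrt\lambda-\sqrt j$. Then $1+|\lambda-j|=O(\sqrt{j+1}\,(1+x^2))$, and $(1+x^2)^2e^{-x^2}$ is bounded. ■

**Lemma 2 Proof** By bounded convergence, we may assume that the sum is finite. We may also assume $0<p_w<1$ for each of its terms, since the other terms are constant.

Let $X_1,\dots,X_m$ be the sample. Let $\xi_w(X)$ be the indicator of $X=w$, centered and scaled to variance one. Let $\Gamma$ be the correlation matrix of the variables $\xi_w(X_1)$. For any finitely supported function $z$ on $V$,
$$\mathrm{Var}[z(X_1)]=\frac12\sum_{v\ne w}p_vp_w(z(v)-z(w))^2\le2\sum_wz(w)^2p_w(1-p_w).$$
Thus $2I-\Gamma$ is positive semidefinite. Denote entrywise products by $\circ$. By the Schur product theorem, $2I-\Gamma^{\circ l}=(2I-\Gamma)\circ\Gamma^{\circ(l-1)}$ is positive semidefinite for every $l\ge1$.

Expand $g_w(c_w)=\sum_{L\subseteq\{1,\dots,m\}}z_{w,L}\prod_{i\in L}\xi_w(X_i)$. Products over different sets $L$ are orthogonal, even for different words. Hence
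$$\mathrm{Var}\Big[\sum_wg_w(c_w)\Big]=\sum_{L\ne\emptyset}\sum_{v,w}z_{v,L}\,z_{w,L}\,(\Gamma_{vw})^{|L|}\le2\sum_{L\ne\emptyset}\sum_wz_{w,L}^2=2\sum_w\mathrm{Var}[g_w(c_w)].\qquad■$$

**Lemma 3 Proof** By Newton's formula, $g(y_0)-L(y_0)$ is $\prod_{i\ge1}(y_0-y_i)$ times the divided difference $g[y_0,\dots,y_s]$. Sort the points as $x_0<\dots<x_s$. If they are consecutive, the divided difference is $\Delta^sg(x_0)/s!$. Otherwise, choose a missing integer $z$ between $x_0$ and $x_s$. The recurrence for divided differences gives
$$g[x_0,\dots,x_s]=\frac{z-x_0}{x_s-x_0}\,g[x_0,\dots,x_{s-1},z]+\frac{x_s-z}{x_s-x_0}\,g[x_1,\dots,x_s,z].$$
This is a convex combination, and both new point sets have smaller diameter. The lemma follows by induction on the diameter. ■

### A.2 K-Hitting Mass Estimation

**Lemma 8 Proof** Let $x=1/h\le1/2$. The weight $\ell_0$ equals $\prod_{l=1}^a(1-x^2/l^2)$, multiplied by $1-x/a'$ if $a'>a$. Hence $0\le\ell_0\le1$, and $1-\ell_0\le x+\pi^2x^2/6\le2x$. Also, $\prod_{l\ne0}|x-l|=a!\,a'!\,\ell_0$. For $i\ne0$,
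$$|\ell_i|=\frac{x}{|x-i|}\cdot\frac{a!\,a'!}{(a+i)!\,(a'-i)!}\cdot\ell_0\le\frac{2x}{|i|},$$
because a central binomial coefficient is the largest in its row. The sum of squares is therefore at most $4x^2(1+\pi^2/3)\le18x^2$. Finally,
$$\prod_i|1-ih|=h^sx\,a!\,a'!\,\ell_0\le s!\,h^{s-1}.\qquad■$$

**Lemma 9 Proof** Let $n=m-1$. By (1), it suffices to bound $|\Delta^s\beta_{n,p}(j-1)|$ uniformly in $p$.

Suppose that $np\ge k/8$ and $p\le7/8$. Then $v=np(1-p)\ge k/64$. For $|x|\le\pi$, the binomial characteristic function has modulus
$$\big(1-4p(1-p)\sin^2(x/2)\big)^{n/2}\le e^{-2vx^2/\pi^2}.$$
By Fourier inversion,
$$|\Delta^s\beta_{n,p}(j-1)|\le\frac1{2\pi}\int_{-\infty}^\infty|x|^se^{-2vx^2/\pi^2}dx=\frac{\Gamma(\frac{s+1}2)}{2\pi}\Big(\frac{\pi^2}{2v}\Big)^{\frac{s+1}2}.$$
Since $\Gamma(\frac{s+1}2)\le s^{s/2}$, this has the required form.

Otherwise, $np<k/8$ or $p>7/8$. All the arguments of $\beta_{n,p}$ in the difference lie between $k/2-1$ and $3n/4$. By Lemma 1, each value is $O(e^{-c'k})$ for a constant $c'>0$. The difference is then $O(2^se^{-c'k})$. To finish, use $e^{-c'k}\le(z/(c'k))^z$ with $z=\frac{s+1}2$, and enlarge $C_1$. ■

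### A.3 Lower Bounds

**Lemma 14 Proof** For complex $z$ with $|z|\le1/8$, define
$$\gamma_z(\lambda)=\gamma(\lambda)\exp\big(2\lambda(1-e^{-z})-(2k+1)z\big).$$
Since $e^{-z}$ has positive real part,
$$\int\gamma_z(\lambda)\pi_\lambda(j)\,d\lambda=\frac{e^{-(2k+1)z}}{k!\,j!}\int_0^\infty\lambda^{k+j}e^{-2\lambda e^{-z}}d\lambda=F(j)\,e^{z(j-k)}.\tag{10}$$
Let $\varphi_i=b^{-i}\,\partial_z^i\gamma_z|_{z=0}$. These functions are real.

Fix $i\le d$, and put $r=\frac18\sqrt{i/k}\le\frac18$. Write $\lambda=k+1+X$. For $|z|=r$ we have $|1-e^{-z}-z|\le r^2$, so
$$\frac{|\gamma_z(\lambda)|}{\gamma(\lambda)}\le\exp\big(r|2X+1|+2r^2\lambda\big)\le\exp\Big(\frac94r|X|+r+4r^2k\Big).$$
Under the density $\gamma$, for $|u|\le2/3$,
$$E[e^{uX}]=\Big(\frac{e^{-u}}{1-u}\Big)^{k+1}\le e^{(k+1)u^2}.$$
Hence $E[e^{9r|X|/2}]\le2e^{41r^2k}$. We also have $E[(1+\lambda/k)^2]=O(1)$ and $r^2k=i/64$. The Cauchy-Schwarz inequality gives
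$$\int\Big(1+\frac\lambda k\Big)\max_{|z|=r}|\gamma_z(\lambda)|\,d\lambda=O(e^{i/2}).$$

By Cauchy's integral formula and Fubini's theorem, we may now differentiate (10) under the integral sign. This proves the first claim. Cauchy's estimate, with $i!\le i^i$, gives
$$\int\Big(1+\frac\lambda k\Big)|\varphi_i|\,d\lambda=O\Big(\frac{i!\,e^{i/2}}{(rb)^i}\Big)=O\Big(\Big(\frac{8\sqrt e}{C_0}\Big)^i\Big).$$
For a large enough constant $C_0$, these bounds sum to at most one. ■

### A.4 Total Error over All Frequencies

**Lemma 22 Proof** Again it suffices to treat a single $\beta_{n,p}$, with $n=m-1$.

Suppose that $np\ge N/8$ and $p\le7/8$. Then $\beta_{n,p}$ is a convolution of three binomial distributions, each with variance $\Omega(N)$. Each of them is unimodal with maximum $O(N^{-1/2})$, so its first difference has $L_1$ norm $O(N^{-1/2})$. The convolution of these three differences is $\Delta^3\beta_{n,p}$, which therefore has $L_1$ norm $O(N^{-3/2})$.

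Otherwise, Lemma 1 bounds each term of the sum by $O(e^{-c'N})$, for a constant $c'>0$. The sum is then $O(Ne^{-c'N})=O(N^{-3/2})$. ■
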